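# DERIVATIVE SPARSITY THAT FLiRTI CANNOT USE

Claude

*Autonomous unpublished manuscript*

The FLiRTI method of James, Wang and Zhu estimates the coefficient function $\beta(t)$ of a functional linear model by applying the lasso or the Dantzig selector to its $d$th differences on a grid. We study its accuracy when the predictors are Gaussian curves of Brownian type and order $a$. Suppose that $\beta$ is a continuous piecewise polynomial whose $k$th derivative jumps, and that $d\ge k+2$. Then the uniform error is at least of order $(\log n/n)^{k/(2k+2a+1)}$, simultaneously for all tuning parameters and all grids of polynomial size. This covers the example with which the method was introduced, where least squares with free breakpoints has error $O_P(\sqrt{\log n/n})$. Over splines of degree $k$ with two knots, the same lower bound holds even if $d$ is also chosen by an oracle from a fixed finite set. The lasso attains this rate over an entire Hölder ball, in $L_1$ and uniformly away from the endpoints. Hence two knots are as hard for FLiRTI as no sparsity at all. The lower bounds for the lasso allow an extra penalty on the zeroth derivative and extend to all Matérn processes.

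**1. Introduction.** Functional linear regression relates a scalar response to a curve through

$$(1)\qquad Y_i=\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n.$$

Since $\beta(t)$ is what the analyst must eventually explain, there has been much interest in estimates with a simple shape. James, Wang and Zhu (2009), hereafter JWZ, proposed treating the derivatives of $\beta$ on a fine grid as the coefficients of a sparse regression. They called the method FLiRTI. Later proposals with related aims include Zhou, Wang and Wang (2013) and Lin et al. (2017).

JWZ bound the pointwise error of FLiRTI in terms of the number of nonzero differences. For piecewise linear $\beta$ they deduce the rate $n^{-1/3}\sqrt{\log n}$. Their results assume a restricted isometry condition, which fails once neighboring columns of the design are highly correlated. This leaves open whether the condition is only a convenience of the proof, or whether without it FLiRTI can lose the benefit of sparsity.

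In this paper we show that the benefit can be lost entirely. Consider the function in Figure 1 and Case II of JWZ. With $u=t-1/2$ and the breakpoints left unrounded, it is

$$(2)\qquad \beta_{\rm II}(t)=-\operatorname{sign}(u)\,(u^2-0.025)_+ .$$

Its third differences have a bounded number of nonzero entries on every grid, and JWZ fit it by penalizing the zeroth and third derivatives. We prove that the best error of this fit, in the loss (6) below, has exact order $(\log n/n)^{1/5}$ for Brownian curves and $(\log n/n)^{1/7}$ for integrated Brownian curves. FLiRTI attains these same rates for every Lipschitz function. Least squares with two free breakpoints attains $(\log n/n)^{1/2}$ in both cases.

The proof rests on a conflict between two requirements. An accurate fit must leave the fine-scale noise in the residuals, which forces the tuning parameter to be large. A large tuning parameter keeps knots of opposite sign apart. But following a corner with a quadratic spline, or a narrow zigzag with a linear one, requires such knots to be close together. The argument takes place on a single event, so it covers any rule for choosing the tuning parameters.

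Section 2 defines the fits and the conditions on the curves. Section 3 gives the lower bounds and a matching upper bound. In Section 4 we compare FLiRTI with least squares and treat polynomial curves. Section 5 discusses related work, and the proofs are in the Appendices.

**2. The setting.** We first describe the estimators and then the designs.

2.1. *The FLiRTI fits.* As in the theory of JWZ, there is no intercept. The $X_i$ are independent copies of a centered Gaussian process $X$ with a continuous covariance function and covariance operator $\Gamma$. The errors are independent $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the curves. Write

$$\langle f,g\rangle=\int_0^1fg,\quad \Gamma_nf=\frac1n\sum_i\langle X_i,f\rangle X_i,\quad \|f\|_\Gamma^2=\langle\Gamma f,f\rangle,\quad \|f\|_n^2=\langle\Gamma_nf,f\rangle .$$

We use the grid basis of JWZ. Let $t_j=j/p$ and $R_j=(t_{j-1},t_j]$, and fix an order $d$ with $1\le d<p$. A step function $b$ with value $b_l$ on $R_l$ has a unique expansion $b=\sum_{j=1}^p\gamma_j(b)q_j$, where on $R_l$

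$$q_j=p^{1-j}\binom{l-1}{j-1}\quad(j\le d),\qquad q_j=p^{1-d}\binom{l-j+d-1}{d-1}1\{l\ge j\}\quad(j>d).$$

Up to scaling, the $q_j$ are the columns of the matrix $A^{-1}$ of JWZ. For $j>d$ we have $\gamma_j(b)=p^{d-1}\Delta^db_{j-d}$, where $\Delta$ is the forward difference. If this number is nonzero we call $t_j$ a positive or negative *knot*, according to its sign.

Put $U(b)=\sum_jw_j|\gamma_j(b)|$. The weights are either *standardized*, $w_j=\|q_j\|_n$, or *unit*, $w_j=1$. A lasso fit is any minimizer of

$$(3)\qquad \frac1{2n}\sum_i(Y_i-\langle X_i,b\rangle)^2+\lambda U(b)+\lambda_0\|b\|_1 .$$

The last term is the zeroth derivative penalty in Section 4.1 of JWZ. A Dantzig fit is any solution of

$$(4)\qquad \min_bU(b)\quad\text{subject to}\quad\Big|\frac1n\sum_i(Y_i-\langle X_i,b\rangle)\langle X_i,q_j\rangle\Big|\le\lambda w_j,\quad j=1,\dots,p .$$

Throughout, $B\ge1$ is an arbitrary constant and the tuning parameters range over

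$$(5)\qquad \lambda\ge0,\qquad\lambda_0\ge0,\qquad d<p\le n^B .$$

For a closed interval $T\subset(0,1)$ we measure error by

$$(6)\qquad \|f\|_T=\sup_{t\in T}|f(t)|+\|f\|_1 .$$

Since $\|f\|_T\le2\|f\|_\infty$, our lower bounds also apply to the uniform error on $[0,1]$.

2.2. *Conditions on the curves.* The number $a>1/2$ below measures the smoothness of $X$. For $\psi\in C_c^\infty(0,1)$ and an interval $J$, let $\psi_J$ be $\psi$ transported to $J$ by the increasing affine map.

D-1 There is an integer $m_0\ge1$ with the following property. For each closed interval $T'$ in the interior of $T$ there is a $C$ such that
$$|\langle\Gamma\varphi,f\rangle|\le C|J|^{2a}\|\varphi\|_1\|f\|_T$$
whenever $\varphi$ is bounded, supported on an interval $J\subset T'$, and orthogonal to polynomials of degree less than $m_0$.

D-2 For each $\psi\in C_c^\infty(0,1)$ there is a $C$ such that $|\langle f,\psi_J\rangle|\le C|J|^{1/2-a}\|f\|_\Gamma$ for all $f$ and all intervals $J\subset[0,1]$.

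D-3 The number $a$ is an integer, and $\Gamma\psi^{(2a)}=(-1)^a\psi$ for all $\psi\in C_c^\infty(0,1)$.

We say that $X$ is of *Brownian type* if D-3 holds. Examples are Brownian motion and the Brownian bridge, for which $a=1$, and Brownian motion integrated $a-1$ times. An independent centered Gaussian polynomial of degree less than $2a$ may be added.

Condition D-3 implies D-1 with $m_0=2a$, for every $J\subset[0,1]$ and with $\sup_J|f|$ in place of $\|f\|_T$. The reason is that $(-1)^a\Gamma\varphi$ is then the $2a$-fold integral of $\varphi$, which vanishes outside $J$. It also implies D-2, by the Cauchy–Schwarz inequality and the identity $\|\psi_J^{(2a)}\|_\Gamma=\|\psi_J^{(a)}\|_2$.

Conditions D-1 and D-2 also hold for the Matérn process with spectral density $(1+x^2)^{-a}$, for any real $a>1/2$. Here D-2 follows from Plancherel's theorem. For D-1 take $m_0>2a$. The kernel is smooth away from zero and maps $L_\infty$ into the Hölder–Zygmund class of order $2a$ [Stein (1970), Chapter V]. Thus on $J$ the function $\Gamma f$ is within $C|J|^{2a}\|f\|_T$ of a polynomial of degree less than $m_0$.

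For these designs, adjacent columns near $t=1/2$ have norms bounded below and differ by $O(1/p)$. Their correlation therefore tends to one, and the restricted isometry condition A-6 of JWZ fails. The same reasoning applies to the curves in their Corollary 1, which are bounded away from zero and have bounded integrals. Our results therefore do not contradict their theorems.

**3. Theoretical results.** Let $\tau=(\log n/n)^{1/2}$, and for $s\ge1$ put

$$h_s=\tau^{1/(s+a+1/2)},\qquad \rho_s=h_s^s=\Big(\frac{\log n}{n}\Big)^{s/(2s+2a+1)} .$$

The rate $\rho_s$ is familiar from uniform estimation of a function of smoothness $s$ in an inverse problem of degree $a$ [Lounici and Nickl (2011)].

In Theorems 1–3 we assume D-1 and D-2. The words "every fit" mean every lasso fit, with either choice of weights and any tuning parameters in (5). When D-3 holds they also include every Dantzig fit.

3.1. *A resolution limit.* Our first result says that an accurate fit cannot have knots of opposite sign close to a given point.

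THEOREM 1. *Fix $d\ge1$, $s\ge1$, and a point $t_0$ and a closed interval $T'$ of positive length in the interior of $T$. Let $h=h_s$. There are positive constants $c_1,C_0,\theta$, not depending on $\beta$, for which the following holds with probability tending to one, uniformly over bounded functions $\beta$.*

*Let $\widehat\beta$ be any fit of order $d$ such that*

(i) *$ph\ge C_0$ and $\|\widehat\beta-\beta\|_T\le c_1\rho_s$;*

(ii) *if $\lambda_0>0$, then $\widehat\beta$ has constant nonzero sign on $T'$, and also on $[t_0-h,t_0+h]$. When $d\ge2$, the latter interval may be replaced by either $[t_0-h,t_0-h/2]$ or $[t_0+h/2,t_0+h]$.*

*Then all knots of $\widehat\beta$ within $\theta h$ of $t_0$ have the same sign.*

The one-sided form of (ii) allows $t_0$ to be the edge of a zero region, as it is in (2).

3.2. *Lower bounds on the error.* We first apply Theorem 1 to a coefficient function that does not change with $n$.

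THEOREM 2. *Let $\beta$ be a continuous piecewise polynomial with a breakpoint $t_0$ in the interior of $T$. Let $\beta^{(k)}$ be the first derivative to jump at $t_0$, and fix $d\ge k+2$. Then there is a $c>0$ such that, with probability tending to one, every fit of order $d$ satisfies*

$$\|\widehat\beta-\beta\|_T\ge c\rho_k .$$

Suppose some piece of $\beta$ has degree greater than $k$. Then the $d$th differences can be sparse only if $d\ge k+2$. In this case Theorem 2 covers every order at which the sparsity assumption of JWZ holds.

JWZ recommend choosing $d$ by cross-validation from a few candidates. The next theorem allows for this. For an integer $k\ge1$, let $\mathcal H_k$ be the set of functions with $\beta^{(k-1)}$ Lipschitz and $\|\beta^{(j)}\|_\infty\le2$ for $0\le j\le k$. Let $\mathcal S_k$ consist of the splines of degree $k$ in $\mathcal H_k$ that have at most two knots, both in $[1/4,3/4]$.

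THEOREM 3. *Suppose that $1/2$ is in the interior of $T$, and fix $D\ge1$. There are constants $c>0$ for which each statement below holds with probability tending to one, for every fit of every order $d\le D$.*

(a) *If $\beta(t)=1+|t-1/2|-(t-1/2)^2$, then $\|\widehat\beta-\beta\|_T\ge c\rho_2$.*

(b) *For any fixed $k\ge1$, if $\beta=\beta_n$ for a certain deterministic sequence $\beta_n\in\mathcal S_k$, then $\|\widehat\beta-\beta_n\|_T\ge c\rho_k$.*

Part (a) gives a single function with two pieces on which none of these fits comes near the parametric rate. Part (b) with $k=1$ rules out a uniform rate of $n^{-1/3}\sqrt{\log n}$ over linear splines with two knots. Both exponents tend to zero as the curves become smoother.

3.3. *A matching upper bound.* The next theorem needs neither sparsity nor a restricted isometry.

THEOREM 4. *Assume* D-3. *Let $d\ge k\ge1$, $n\le p\le n^B$, $\lambda_0=0$ and $\lambda=\Lambda\tau h_k^{a+d-1/2}$, where $\Lambda$ is a sufficiently large constant. With probability tending to one, uniformly over $\beta\in\mathcal H_k$, every lasso fit with these parameters satisfies*

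$$\sup_{t\in T}|\widehat\beta(t)-\beta(t)|\le C\rho_k .$$

*With unit weights it also satisfies $\|\widehat\beta-\beta\|_T\le C\rho_k$.*

Combining Theorems 2–4 determines the rates, including the logarithm.

COROLLARY 1. *Assume* D-3 *and $T\supset[1/4,3/4]$.*

(a) *Let $\beta=\beta_{\rm II}$ and fix $d\ge3$. With probability tending to one, the infimum of $\|\widehat\beta-\beta\|_T$ over all fits of order $d$ lies between $c\rho_1$ and $C\rho_1$.*

(b) *Fix $D\ge k$. Among fits of order at most $D$, the best rate in the loss* (6) *that holds uniformly over $\mathcal S_k$ is $\rho_k$. The best rate that holds uniformly over $\mathcal H_k$ is also $\rho_k$.*

**4. Extensions.** We now check that the slow rates are due to the method, and then consider curves of finite rank.

4.1. *What sparsity can deliver.* The following comparison is of a known kind. See Frick, Hohage and Munk (2014) for free breakpoints in inverse regression, and Heinrich and Kahn (2018) for the exponent $1/6$ in two-component mixtures. We include a short proof for our model.

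PROPOSITION 1. *Assume* D-2.

(a) *Let $\beta$ be a continuous piecewise polynomial. Given its number of pieces and bounds on their degrees and coefficients, least squares over a finite set of candidates has uniform error $O_P(\tau)$.*

(b) *Least squares over a finite subset of $\mathcal S_1$ has uniform error $O_P\{(\log n/n)^{1/6}\}$, uniformly over $\beta\in\mathcal S_1$.*

Neither rate depends on $a$. The rate in (a) is polynomially faster than the lower bounds in Theorems 2 and 3(a). The rate in (b) is polynomially faster than $\rho_1$ whenever $a>3/2$.

4.2. *Polynomial curves.* One of the simulation designs of JWZ consists of random cubics. For such curves the resolution limit does not shrink with $n$.

PROPOSITION 2. *Let $X$ be a polynomial of fixed degree with independent standard normal coefficients. Let $\beta$ and $d$ be as in Theorem* 2. *There is a $c>0$ such that, with probability tending to one, every lasso or Dantzig fit with $\lambda>0$ has $\|\widehat\beta-\beta\|_T\ge c$.*

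**5. Discussion.** Counting the nonzero differences of $\beta$ does not determine how well FLiRTI estimates it. Their signs and spacing matter too. A corner in a piecewise quadratic produces third differences of opposite sign in neighboring cells, so the difficulty arises even for a fixed and very simple function.

There is related work in several areas. Koltchinskii and Minsker (2014) obtain oracle inequalities for an $L_1$ penalty on $\beta$ itself, and Roche (2019) discusses the failure of restricted eigenvalue conditions for functional predictors. With direct observations, the analog of (3) is trend filtering. It has nearly parametric mean squared error when knots of opposite sign are well separated [Guntuboyina et al. (2020); see also Ortelli and van de Geer (2021)]. Fan and Guan (2018) show that total variation denoising can be suboptimal for piecewise constant signals. Zhang, Wainwright and Jordan (2017) construct special design matrices on which the lasso predicts poorly.

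The closest idea to ours comes from super-resolution, where Bernstein's inequality for a dual certificate shows that $L_1$ minimization cannot recover close spikes of opposite sign [Duval and Peyré (2015), Tang (2015); see also Ferreira Da Costa and Chi (2020)]. Proposition 2 is an instance of that argument. For curves of infinite rank there is no band limit to which it can be applied. The new step in Theorem 1 is that the accuracy of the fit, together with the noise, creates an effective band limit for all tuning parameters at once. The Dantzig selector requires a second step, because its certificate is not the residual correlation. Theorem 4 borrows Caccioppoli's local energy inequality from the theory of elliptic equations.

Our results concern the grid basis and the error in $\beta$, and we make no claim about lower bounds for prediction. We have not treated the Dantzig selector with two derivatives or proved an upper bound for (4). We also have not shown that the rate in Theorem 3(a) is attained.

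## APPENDIX A: PRELIMINARIES

Constants $c,C$ may change from line to line, and $n$ is large. Put

$$h=h_s,\qquad r=a+d,\qquad M=m_0+d,\qquad\lambda_*=\tau h^{r-1/2}=h^{s+2a+d},$$

with $m_0=2a$ under D-3. Let $Z=n^{-1}\sum_i\varepsilon_iX_i$. For a fit with error $f=\widehat\beta-\beta$, the residual correlation is $g=Z-\Gamma_nf$.

*Local test functions.* Expanding the indicator of $R_j$ in the $q_l$ gives, for integrable $F$,

$$(7)\qquad\Delta^d\langle F,q_j\rangle=(-1)^dp^{1-d}\int_{R_j}F,\qquad d<j\le p-d .$$

A *run* is a set $I$ of consecutive indices greater than $d$. We identify it with the interval $J=\bigcup_{j\in I}R_j$. Suppose that $(c_j)_{j\in I}$ annihilates polynomials in $j$ of degree less than $M$. Then $\sum c_jq_j$ vanishes outside $J$, because to the right of $J$ the value of $q_j$ is a polynomial in $j$ of degree $d-1$. By (7), this sum is also orthogonal to polynomials of degree less than $m_0$.

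In each run with at least $M$ indices, fix nodes $j_1,\dots,j_M$ with gaps at least $c|I|$. Let $\ell_1,\dots,\ell_M$ be their Lagrange polynomials, and set

$$\chi_j=q_j-\sum_i\ell_i(j)q_{j_i},\qquad j\in I .$$

These functions have the two properties just described. For any $F$, the sequence $\langle F,q_j\rangle-\langle F,\chi_j\rangle$ is a polynomial of degree less than $M$ on $I$. The formula for $q_j$ gives

$$(8)\qquad\|\chi_j\|_\infty\le C|J|^{d-1},\qquad\|\chi_j-\chi_l\|_1\le C|J|^{d-1}|t_j-t_l| .$$

Hence D-1 yields

$$(9)\qquad\|\chi_j-\chi_l\|_\Gamma\le C|J|^{r-1}|t_j-t_l|^{1/2},\qquad\|\chi_j\|_\Gamma\le C|J|^{r-1/2} .$$

This holds for runs in a fixed closed subinterval of the interior of $T$, and for all runs under D-3.

For $j>d$ we have $q_j(t)\ge(t-t_{j-1})^{d-1}/(d-1)!$ when $t>t_{j-1}$. Applying D-2 with a nonnegative $\psi$ therefore shows that

$$(10)\qquad\|\varphi\|_\Gamma\ge cx^{r-1/2}\quad\text{if }\varphi=q_j\text{ on }(t_{j-1},t_{j-1}+x]\subset[0,1].$$

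*Concentration.* Write $E_n$ for the sample mean. Consider any deterministic family of at most $n^C$ linear functionals of $(X,\varepsilon)$. By Bernstein's inequality, with probability at least $1-1/n$ all pairs in the family satisfy

$$(11)\qquad|(E_n-E)\zeta\zeta'|\le C\tau\,\mathrm{sd}(\zeta)\,\mathrm{sd}(\zeta') .$$

We include $\varepsilon$ and, for every $p\le n^B$, the variables $\langle X,\varphi\rangle$ for the following $\varphi$:

- the cell indicators and the $q_j$;
- all $\chi_j$ and $\chi_j-\chi_l$;
- $\bar\beta-\beta$, where $\bar\beta$ is the cellwise average of $\beta$;
- the further deterministic functions introduced below, of which there are polynomially many.

From now on we work on this event. Standardized weights are then within a factor of two of $\|q_j\|_\Gamma$. By (10), either choice of weights satisfies $w_j\le C$, and $w_j\ge c$ for $j>d$ with $t_j$ bounded away from one.

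For any step function $b$, write $f=b-\beta=(b-\bar\beta)+(\bar\beta-\beta)$. The two terms have $L_1$ norms at most $\|f\|_1$ and $2\|f\|_1$. Expanding the first in cell indicators and using $\|\cdot\|_\Gamma\le C\|\cdot\|_1$ gives

$$(12)\qquad\|f\|_n\le C\|f\|_1,\qquad|\langle(\Gamma_n-\Gamma)f,\varphi\rangle|\le C\tau\|f\|_1\|\varphi\|_\Gamma$$

for every $\varphi$ in the family.

LEMMA 1. *Let $m\ge2$ and let $L$ be large enough in terms of $m$. Suppose that $|y_j|\le A$ for $0\le j\le L$ and that $\Delta^my$ does not change sign. Then $|\Delta y_j|\le C_mA/L$ for $L/4\le j\le3L/4$.*

PROOF. We may assume $\Delta^my\ge0$. Every $m$th divided difference on the grid is a convex combination of consecutive ones, so it is nonnegative. Use the nodes $j$, $j+1$ and $x_1,\dots,x_{m-1}$, where the $x_i$ are at distances of order $L$ from $j$ and from each other. With $\pi(x)=\prod_i(x-x_i)$, the divided difference equals

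$$\frac{y_{j+1}}{\pi(j+1)}-\frac{y_j}{\pi(j)}+O(AL^{-m})=\frac{\Delta y_j}{\pi(j+1)}+O(AL^{-m}).$$

Here $|\pi(j+1)|$ is of order $L^{m-1}$. First place all the $x_i$ to the right of $j$, and then move one to the left. This reverses the sign of $\pi(j+1)$, so $\Delta y_j$ is bounded on both sides. □

*Two tools under* D-3. Let $v$ be a step function and $F_j=\langle\Gamma v,q_j\rangle$. Since $(\Gamma v)^{(2a)}=(-1)^av$, identity (7) gives

$$(13)\qquad\Delta^MF_j=(-1)^rp^{-M}\sum_{i=0}^{2a}\kappa_iv_{j+i},\qquad\Delta^{2r}F_j=(-1)^rp^{1-2r}\sum_{i=0}^{2a}\kappa_i\gamma_{j+d+i}(v).$$

Here $\kappa_i$ is the probability that a sum of $2a+1$ independent uniform variables on $[0,1]$ lies in $(i,i+1]$.

LEMMA 2. *Assume* D-3, *and fix $N$ with $h^{-1}\le N\le h^{-2}$. Let $L_n=1$ for unit weights and $L_n=\log n$ for standardized weights. For every step function $v$ and every $\zeta$ in the family,*

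$$|(E_n-E)\zeta\langle X,v\rangle|\le C\tau\,\mathrm{sd}(\zeta)\{(NL_n)^{1/2}\|v\|_n+N^{1/2-r}U(v)\}.$$

PROOF. For unit weights, partition $d+1,\dots,p$ into $O(N)$ runs of at most $\max(1,p/N)$ indices. For standardized weights, require instead that the run containing $j$ have at most $\max\{1,(p-j+1)/N\}$ indices. Working from the right, $O(N\log p)$ runs suffice.

Let $\mathcal E$ be spanned by $q_1,\dots,q_d$, the $q_j$ at the nodes of these runs, and all $q_j$ in runs with fewer than $M$ indices. Its dimension is $N'\le CNL_n$. By (9) and (10), the $\Gamma$-distance from $q_j$ to $\mathcal E$ is at most $CN^{1/2-r}w_j$. Add to the family a $\Gamma$-orthonormal basis of $\mathcal E$ and the residuals of the $q_j$ after $\Gamma$-projection on $\mathcal E$.

Write $v=v_0+v_1$, where $v_0$ is the projection, and let $W=N^{1/2-r}U(v)$. By (11), the quantity in the lemma is at most

$$C\tau\,\mathrm{sd}(\zeta)(\sqrt{N'}\|v_0\|_\Gamma+W).$$

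Now $\tau N'\le Ch^{a-1/2}\log n\to0$, so (11) makes $\|\cdot\|_n$ and $\|\cdot\|_\Gamma$ equivalent on $\mathcal E$. Since $\langle\Gamma v_1,v_0\rangle=0$,

$$\|v_0\|_n^2=\langle\Gamma_nv,v_0\rangle-\langle(\Gamma_n-\Gamma)v_1,v_0\rangle\le\|v\|_n\|v_0\|_n+C\tau\sqrt{N'}\,W\|v_0\|_\Gamma .$$

Thus $\|v_0\|_\Gamma\le C(\|v\|_n+\tau\sqrt{N'}W)$. Substituting and using $\tau N'\to0$ again completes the proof. □

## APPENDIX B: PROOF OF THEOREM 1

For the lasso, the optimality conditions are

$$(14)\qquad G_j:=\langle g-\lambda_0\xi,q_j\rangle=\lambda w_jz_j .$$

Here $|z_j|\le1$, and $z_j=\operatorname{sign}\gamma_j(\widehat\beta)$ when that coefficient is nonzero. The step function $\xi$ has $|\xi|\le1$ and equals $\operatorname{sign}\widehat\beta$ where $\widehat\beta\ne0$. For the Dantzig selector, define $G_j$ in the same way with $\lambda_0=0$. In both cases $|G_j|\le\lambda w_j$.

*Step 1: an accurate fit has $\lambda\ge c\lambda_*$.* Let $K=\lfloor ph\rfloor$. Choose at least $c/h$ functions

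$$\varphi_m=\sum_{i=0}^M(-1)^i\binom Miq_{j_m+iK}$$

on disjoint runs in $T'$. They are orthogonal to polynomials of degree less than $m_0$, and satisfy $\|\varphi_m\|_1\le Ch^d$ and $\|\varphi_m\|_\Gamma\le Ch^{r-1/2}$. By (10), the conditional variance of $\langle X,\varphi_m\rangle$ given the others is at least $ch^{2r-1}$.

Given the errors, $Z$ is distributed as $n^{-1}(\sum\varepsilon_i^2)^{1/2}X$. With probability tending to one, $\sum\varepsilon_i^2\ge n\sigma^2/2$. Choose $\nu>0$ with $1/h\ge n^{2\nu}$. For a small enough $c_0>0$, each event $|\langle Z,\varphi_m\rangle|\ge c_0\lambda_*$ then has probability at least $n^{-\nu}$, conditionally on the errors and the preceding variables. The chance that none occurs is at most $\exp(-cn^\nu)$. So with probability tending to one, such an $m$ exists for every $p$ under consideration.

By D-1, (12) and assumption (i),

$$|\langle\Gamma_nf,\varphi_m\rangle|\le C\|f\|_T(h^{2a+d}+\lambda_*)\le Cc_1\lambda_* .$$

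For small $c_1$ it follows that $|\langle g,\varphi_m\rangle|\ge c_0\lambda_*/2$. On the other hand, (ii) gives $\lambda_0\langle\xi,\varphi_m\rangle=0$. Hence $|\langle g,\varphi_m\rangle|\le2^M\max_i|G_{j_m+iK}|\le C\lambda$, which proves the claim.

*Step 2: $G$ varies slowly.* Let $J$ be the longest run in $[t_0-h,t_0+h]$, and put $e_j=\langle g,\chi_j\rangle$. By D-1, (8), (9), (11) and (12),

$$|e_j-e_l|\le C\lambda_*(|t_j-t_l|/h)^{1/2}.$$

Since $e$ vanishes at the nodes, $|e_j|\le C\lambda_*\le C\lambda$.

Suppose first that $\lambda_0\xi$ is constant on $J$. Then $G_j=P(j)+e_j$ for a polynomial $P$ of degree less than $M$. This polynomial is bounded by $C\lambda$ on the run, so its increments are at most $C\lambda/(ph)$. Therefore, on the middle half of $J$,

$$(15)\qquad|G_j-G_l|\le C\lambda(|t_j-t_l|/h)^{1/2}.$$

Otherwise $d\ge2$ and, say, $\xi=1$ on one of the two side intervals in (ii). Write $g-\lambda_0\xi=(g-\lambda_0)+\lambda_0(1-\xi)$. By (7), the $d$th differences of $\lambda_0\langle1-\xi,q_j\rangle$ do not change sign, and they vanish on that side interval. After absorbing a polynomial into $P$, we have

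$$G_j=P(j)+e_j+y_j,$$

where $y=0$ on the side interval and $\Delta^dy$ does not change sign. Thus $|P|\le C\lambda$ on the side interval, and hence on all of $J$. It follows that $|y_j|\le C\lambda$ on $J$. Lemma 1 bounds the increments of $y$, and (15) holds again.

For the lasso, knots of opposite sign give $|G_j-G_l|\ge c\lambda$ by (14). As $\lambda>0$, (15) proves the theorem in this case.

*Step 3: the Dantzig selector.* Assume D-3. The multipliers of the linear program (4) are the coefficients of a step function $v$ such that

$$(16)\qquad\langle\Gamma_nv,q_j\rangle=w_jz_j,\qquad\gamma_j(v)G_j=\lambda w_j|\gamma_j(v)|,$$

with $z_j$ as in (14). The second relation and (15) show that the $\gamma_j(v)$ do not change sign within $\theta_1h$ of $t_0$, for some $\theta_1>0$. We must pass from the knots of $v$ to those of $\widehat\beta$.

By (16), $\|v\|_n^2\le U(v)$ and $\lambda U(v)=\langle Z,v\rangle-\langle\Gamma_nf,v\rangle$. Apply Lemma 2 with $N=h^{-2+1/(2r)}$. For this choice,

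$$(NL_n)^{1/2}=o(h^{-1}),\qquad N^{1/2-r}=o(h^{r+a-1}),$$

the second because $d\ge1$. Also $\tau/h\le h^s$ and $\tau h^{r+a-1}\le\lambda_*$, while (12) gives $\|f\|_n\le Ch^s$. Therefore

$$\lambda U(v)\le Ch^sU(v)^{1/2}+o(\lambda_*)U(v).$$

By Step 1, $\|v\|_n\le U(v)^{1/2}\le Ch^s/\lambda_*=Ch^{-r-a}$. A second application of Lemma 2, with $\zeta=\langle X,\chi_j\rangle$, gives

$$|\langle(\Gamma_n-\Gamma)v,\chi_j\rangle|=o(\lambda_*h^{-r-a-1})=o(h^{s-1})=o(1)$$

uniformly on $J$. Consequently

$$w_jz_j=F_j+P(j)+o(1),$$

where $F_j=\langle\Gamma v,q_j\rangle$ and $P$ is a polynomial of degree less than $M<2r$.

The sequence $F+P$ is bounded by a constant. By (13), its differences of order $2r$ do not change sign within $\theta_1h$ of $t_0$. Lemma 1 shows that its increments on the middle half of that interval are at most $C/(\theta_1ph)$. Knots of $\widehat\beta$ of opposite sign would require $w_jz_j$ to change by at least $c$. This cannot happen within $\theta h$ of $t_0$ when $\theta$ is small. Taking $C_0$ large enough for the uses of Lemma 1 completes the proof. □

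## APPENDIX C: PROOFS OF THEOREMS 2 AND 3

Write $\Delta_xF(t)=F(t+x)-F(t)$. Suppose that a fit has error $\delta=\|\widehat\beta-\beta\|_T\le c_2h^s$. We obtain a contradiction when $c_2$ is small.

In each case below there is a fixed interval $T'$ on which $|\beta|$ and $|\beta'|$ are bounded away from zero. The fit has constant sign there. Since it is a step function, we also have $\delta\ge c/p$, and hence $ph\ge c/c_2$. This verifies (i) and the first part of (ii) in Theorem 1.

If $x$ is a multiple of $1/p$, then $\Delta_x^d\widehat\beta(t)$ is a nonnegative combination of the $\gamma_j(\widehat\beta)$ with $t_j\in[t,t+dx+1/p]$. It differs from $\Delta_x^d\beta(t)$ by at most $2^d\delta$. It therefore suffices to check the rest of (ii) and to find two such differences of $\beta$ within $\theta h/2$ of $t_0$, one at least $ch^s$ and the other at most $-ch^s$.

PROOF OF THEOREM 2. Take $s=k$. At least one of the one-sided $k$th derivatives at $t_0$ is nonzero. On that side $|\beta(t)|\ge c|t-t_0|^k$ near $t_0$, which gives (ii) for small $c_2$.

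Near $t_0$, the function $\beta$ is a polynomial plus $\alpha(t-t_0)_+^k+O(|t-t_0|^{k+1})$, with $\alpha\ne0$. Hence, for $u\in[-d,0]$,

$$\Delta_x^d\beta(t_0+ux)=\alpha x^k\Delta_1^d(u_+^k)+O(x^{k+1}).$$

The function $\Delta_1^d(u_+^k)$ is $k!$ times the derivative of order $d-1-k\ge1$ of a B-spline. It is nonzero and has integral zero, so it takes both signs. Choosing a multiple $x$ of $1/p$ between $\theta h/(4d)$ and $\theta h/(2d)$ gives the two required differences. □

PROOF OF THEOREM 3. Take $t_0=1/2$. The coefficient functions are bounded away from zero, so (ii) holds.

(a) For $d=1$ take $s=1$. The first differences on the two sides of the corner are $\pm x+O(x^2)$. For $d=2$ take $s=2$. The second difference centered at the corner is $2x-2x^2$, while one lying to the side is $-2x^2$. For $d\ge3$ use Theorem 2. The result follows since $\rho_1\ge\rho_2$.

(b) Let $\Pi$ be a monic polynomial of degree $k$ with $k$ distinct roots in $(-1,0)$, and put

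$$H(u)=\Pi(u)-2u_+^k+2(u-1)_+^k .$$

For every $d\ge1$, $H$ has $d$th differences of both signs in $[-1,2]$:

- For $d<k$, $\Pi^{(d)}$ changes sign in $(-1,0)$ by Rolle's theorem.
- For $d=k$, $H^{(k)}$ takes both of the values $\pm k!$.
- For $d=k+1$, the two jumps of $H^{(k)}$ have opposite signs.
- For $d\ge k+2$, the calculation in the preceding proof applies at $u=0$.

By continuity, these signs persist under small changes of the step.

Take $s=k$ and $\ell=\theta h/8$, where $\theta$ is the smallest of the constants in Theorem 1 for $d\le D$. Set

$$\beta_n(t)=1+c_3\ell^kH\{(t-1/2)/\ell\}.$$

For small $c_3>0$, this function lies in $\mathcal S_k$ and exceeds $1/2$. Away from $1/2$ its derivative tends to $c_3k(t-1/2)^{k-1}$, so a suitable $T'$ exists. When $c_2$ is small, $p\ell$ is large, so the steps can be taken to be multiples of $1/p$. The resulting differences have opposite signs and size at least $c\ell^k$. □

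## APPENDIX D: PROOF OF THEOREM 4

Take $s=k$, so that $\lambda=\Lambda\lambda_*$.

*Step 1: a global bound.* Let $\beta_h$ be the $L_2$ projection of $\beta$ on the splines of degree $M-1$ with simple, equally spaced knots at spacing of order $h$. On uniform meshes this projection is bounded in the uniform norm, independently of the mesh [de Boor (1976)]. Hence $\|\beta-\beta_h\|_\infty\le Ch^k$. Applying Markov's inequality on each mesh interval, after subtracting a Taylor polynomial of $\beta$, gives $\|\beta_h^{(j)}\|_\infty\le Ch^{\min(0,k-j)}$ for $j\le d$.

The error $e=\beta-\beta_h$ is orthogonal to these splines. Since $(\Gamma e)^{(2a)}=\pm e$, the function $\Gamma e$ is within $Ch^{2a+k}$ of one of them. Thus $\|e\|_\Gamma\le Ch^{k+a}$.

Let $b^\circ$ be the step function with values $\beta_h(t_j)$, and add $\beta-b^\circ$ to the family. Since $p\ge n$,

$$\|\beta-b^\circ\|_\infty\le Ch^k,\qquad\|\beta-b^\circ\|_n\le Ch^{k+a},\qquad U(b^\circ)\le Ch^{k-d},$$

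and $|\gamma_j(b^\circ)|\le Ch^{k-d}/p$ for $j>d$.

Put $v=\widehat\beta-b^\circ$. Comparing (3) at $\widehat\beta$ and $b^\circ$ gives

$$\tfrac12\|\widehat\beta-\beta\|_n^2+\lambda U(v)\le\tfrac12\|b^\circ-\beta\|_n^2+2\lambda U(b^\circ)+\langle Z,v\rangle .$$

Lemma 2 with $N=1/h$ bounds the last term by $CL_n^{1/2}h^{k+a}\|v\|_n+C\lambda_*U(v)$. For large $\Lambda$ we conclude that

$$(17)\qquad\|v\|_n\le CL_n^{1/2}h^{k+a},\qquad U(v)\le CL_nh^{k-d}.$$

*Step 2: reduction to a local bound on the knots.* Let $J$ be any run of length between $h/4$ and $4h$. Write $g=g_0-\Gamma v$, where

$$g_0=Z+\Gamma_n(\beta-b^\circ)-(\Gamma_n-\Gamma)v .$$

Tested against $\chi_j$, the first two terms are at most $C\lambda_*$, with $C$ independent of $\Lambda$. By Lemma 2 and (17), the third is $O(\lambda_*L_nh^{k+a-1/2})=o(\lambda_*)$. So there is a polynomial $P$ of degree less than $M$ such that, on $J$,

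$$(18)\qquad y_j:=\langle\Gamma v,q_j\rangle-P(j)\quad\text{satisfies}\quad|y_j+\lambda w_jz_j|\le C\lambda_* ,$$

again with $C$ independent of $\Lambda$. In particular $|y_j|\le C\lambda$. We claim that

$$(19)\qquad\sup_J|v|\le Ch^k+Ch^{d-1}\sum_{t_j\in J}|\gamma_j(v)| .$$

On $J$, the values $v_l$ differ from a polynomial in $l$ of degree less than $d$ by at most the last term of (19). Take $M$th differences of $y$ with a step of $\lfloor p|J|/(2M)\rfloor$ indices. By (13), a moving average of $v$, with nonnegative weights summing to one, is bounded by $C\lambda h^{-M}\le Ch^k$ on the left half of $J$.

On polynomials of degree less than $d$, this moving average is the identity plus a nilpotent operator. The latter has bounded norm once $J$ is rescaled to unit length, so the moving average has a bounded inverse. This proves (19). If the run starts at $d+1$, the same polynomial represents $v$ on the first $d$ cells, so (19) covers those too.

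For unit weights, multiply (19) by $|J|$ and sum over a partition into runs. By (17) this gives $\|v\|_1\le Ch^k$.

*Step 3: the local energy inequality.* Now let $J$ be the longest run in $[x-h,x+h]$, where $x\in T$. Solving the second equation in (13) by repeated summation shows that, for some polynomial $Q$ of degree less than $2r$, the spline

$$V(t)=Q(t)+\frac{(-1)^r}{(2r-1)!}\sum_{t_l\in J}\gamma_l(v)(t-t_l)_+^{2r-1}$$

satisfies

$$|V(t_j)-y_j|\le\frac{Ch^{2r-2}}p\sum_{t_l\in J}|\gamma_l(v)|\le\frac{CL_n\lambda_*}{ph^2}=o(\lambda_*).$$

Here we used that, on $J$, the discrete truncated powers differ from the continuous ones by at most $Ch^{2r-2}/p$. On any $2r$ consecutive cells, $V$ is within $o(\lambda_*)$ of a polynomial of degree less than $2r$. Hence $|V|\le C\lambda$ between the grid points as well. The weights are bounded below on $J$, so for large $\Lambda$, (18) gives

$$(20)\qquad V(t_j)\gamma_j(\widehat\beta)\le-c\lambda|\gamma_j(\widehat\beta)| .$$

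Let $\vartheta$ be a fixed smooth cutoff with values in $[0,1]$, rescaled to equal one within $h/2$ of $x$ and zero beyond $3h/4$. Put $A_j=h^j\|\vartheta^jV^{(j)}\|_2$, with the norm taken over the support of $\vartheta$. Integration by parts gives $A_j^2\le A_{j-1}(A_{j+1}+CA_j)$ for $0<j<r$. By induction, $A_j\le\epsilon A_r+C_\epsilon A_0$ for every $\epsilon>0$ and $j<r$.

Integrating by parts $r$ times and using Leibniz's rule, we obtain

$$\sum_l\vartheta(t_l)^{2r}V(t_l)\gamma_l(v)=\int(\vartheta^{2r}V)^{(r)}V^{(r)}\ge h^{-2r}\Big(A_r^2-CA_r\sum_{j<r}A_j\Big)\ge-Ch^{-2r}A_0^2 .$$

The right side is at least $-C\lambda^2h^{1-2r}$. By (20) and the bound on $\gamma_l(b^\circ)$, the left side is at most

$$-c\lambda\sum_l\vartheta(t_l)^{2r}|\gamma_l(\widehat\beta)|+C\lambda h^{k+1-d}.$$

Since $\lambda h^{1-2r}=\Lambda h^{k+1-d}$, it follows that

$$\sum_{|t_l-x|\le h/2}|\gamma_l(v)|\le Ch^{k+1-d}.$$

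Applying (19) to the longest run in $[x-h/2,x+h/2]$ gives $|v(x)|\le Ch^k$. As $\|\beta-b^\circ\|_\infty\le Ch^k$, the theorem follows. □

## APPENDIX E: PROOFS OF PROPOSITIONS 1 AND 2

PROOF OF PROPOSITION 1. In (a), use the class of continuous piecewise polynomials with at most the given number of pieces and with the given bounds. In (b), use $\mathcal S_1$. Each class has a $1/n$-net in $L_1$ with at most $n^C$ elements. Let $b$ be the least squares estimate over the net. Apply (11) to $\varepsilon$ and to the differences between net elements and $\beta$. Comparing $b$ with the element nearest to $\beta$ gives $e:=\|b-\beta\|_\Gamma\le C\tau$.

By D-2, if $b-\beta$ is a polynomial of bounded degree on an interval of length at least $c$, then the coefficients of that polynomial are $O(e)$.

(a) Fix small disjoint neighborhoods of the breakpoints of $\beta$. For small $e$, each contains a breakpoint of $b$, since otherwise two distinct pieces of $\beta$ would differ by $O(e)$. This accounts for all the breakpoints of $b$, so corresponding pieces of $b$ and $\beta$ agree to $O(e)$.

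Let $x$ and $\widehat x$ be corresponding breakpoints, and let $P$ be the difference of the two pieces of $\beta$ at $x$. Continuity of $b$ gives $P(\widehat x)=O(e)$. As $P(x)=0$, the function $|P|$ is monotone on each side of $x$ in a small neighborhood. Hence $P=O(e)$ between $x$ and $\widehat x$, and $\|b-\beta\|_\infty=O(e)$.

(b) The difference $f=b-\beta$ has at most four knots, and it is $O(e)$ outside the extreme ones. Let $f_0$ equal $f$ there and be the chord of $f$ between them. Then $f_1=f-f_0$ has a bounded Lipschitz constant, is supported in $[1/4,3/4]$, and changes sign at most once. Choose $x_0\in[0,1]$ so that $(t-x_0)f_1(t)$ does not change sign. Apply D-2 to $\psi$ and $t\psi$, where $\psi=1$ on $[1/4,3/4]$. This gives

$$c\|f_1\|_\infty^3\le\Big|\int(t-x_0)f_1(t)\,dt\Big|\le Ce ,$$

and so $\|f\|_\infty\le C\tau^{1/3}$. □

PROOF OF PROPOSITION 2. Take $m_0$ greater than the degree of $X$. The sample second moment matrix of its coefficients tends to the identity, so $c\le w_j\le C$ on $T$ with probability tending to one. Let $h$ be a small constant.

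Since $g$ is a polynomial, $e_j=0$ in Step 2 of Appendix B. Thus (15) holds for every $\lambda>0$ without Step 1. For the Dantzig selector, (7) and (16) show that $w_jz_j$ is itself a bounded polynomial in $j$ of degree less than $M$. In both cases the conclusion of Theorem 1 follows from $ph\ge C_0$ and (ii). The proof of Theorem 2 now gives an error of at least $ch^k$, which does not depend on $n$. □
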